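# An Elementary Approach to the Representation of Conditional Risk Mappings

Claude

*Autonomous unpublished manuscript*

We give a short proof, free of multifunctions and selection theorems, of the theorem of Ruszczyński and Shapiro that a lower-semicontinuous, positively homogeneous conditional risk mapping on a separable space is the supremum of countably many conditional expectations. The proof applies if the space is metrizable, or if it contains the indicator functions and the risk at each elementary event is a continuous functional. Some restriction is unavoidable: we show that the published statement is false for general paired spaces. For Banach spaces we determine exactly when the representing measures belong to the dual space.

*Key words:* risk; conditional expectation; conjugate duality; directional derivative

*MSC subject classification:* Primary: 90C15, 90C48; secondary: 91G70

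## 1. Introduction.

The axiomatic study of risk, as developed by Artzner et al. [1] and Föllmer and Schied [9], describes a risk function as the worst of a family of penalized expected values. Riedel [15] obtained a dynamic form of this description for finite sample spaces. Ruszczyński and Shapiro [16] introduced *conditional risk mappings* on general measurable spaces, and we adopt their framework and notation.

Let $\mathcal F_1\subset\mathcal F_2$ be sigma algebras on a set $\Omega$, describing present and future information. A conditional risk mapping $\rho$ assigns an $\mathcal F_1$-measurable function $\rho(X)$ to each cost $X$ in a space $\mathcal X_2$ of $\mathcal F_2$-measurable functions. This space is paired with a space $\mathcal Y_2$ of measures. The main result of [16], Theorem 4.1 there, concerns a positively homogeneous, lower-semicontinuous $\rho$ on a separable $\mathcal X_2$. It asserts that every probability measure $\nu$ on $\mathcal F_1$ extends to probability measures $\nu^i\in\mathcal Y_2$ such that

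$$[\rho(X)](\omega)=\sup_{i\in\mathbb N}\mathbb E_{\nu^i}[X\mid\mathcal F_1](\omega),\qquad X\in\mathcal X_2,\ \omega\in\Omega. \tag{1.1}$$

The proof passes to the dual space by the Fenchel–Moreau theorem, forms a double sequence of multifunctions of approximate maximizers, and applies the selection theorem of Kuratowski and Ryll-Nardzewski [11] to each of them.

Our aim is to obtain the conditional expectations directly from $\rho$. We take the directional derivative of $\rho$ at one point, and then differentiate the result at each point of a dense sequence in turn. The successive derivatives decrease to a linear mapping, which is a conditional expectation. Only limits of sequences occur, so measurability is automatic. The argument needs no separation, compactness, or selection theorem.

The published statement cannot be proved verbatim, because it fails in two respects.

First, lower semicontinuity is not enough in a general paired space (Example 5.1). We prove (1.1) when the functionals $X\mapsto[\rho(X)](\omega)$ are continuous and $\mathcal X_2$ contains the indicator functions; the original proof makes tacit use of both properties. A second short argument shows that neither is needed when $\mathcal X_2$ is metrizable.

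Second, for an arbitrary $\nu$ the measures $\nu^i$ need not lie in $\mathcal Y_2$ (Example 5.2). For Banach spaces we prove that they do precisely when $\nu$ has some extension in $\mathcal Y_2$. Thus, on Banach spaces, we obtain the published conclusion from the published hypotheses for every $\nu$ for which it is true.

Repeated directional differentiation is not a new device. Borwein [5] used it to construct subgradients in finite dimensions (see also Borwein and Lewis [6, §3.1]), and it underlies the lexicographic derivatives of Nesterov [13]. Here it is continued through infinitely many steps, for all $\omega$ at once. The usual route to measurable supporting hyperplanes goes through measurable multifunctions, as in Hess [10] and Lépinette and Molchanov [12]. Bobkov and Götze [4] and Clerico [7] give other constructions in finite dimensions.

There are also related representations with different conclusions. Detlefsen and Scandolo [8] and Treviño-Aguilar [17] use essential suprema with respect to a reference measure, and Pichler and Shapiro [14] discuss the difficulties of pointwise suprema. Bartl [2] obtains a pointwise representation on Polish spaces, by families that need not be countable, using capacities and analytic sets.

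We recall the axioms in §2. In §3 we identify the affine minorants of a conditional risk mapping and recover the duality theorem of [16]. The main theorem is proved in §4, and §5 contains the examples. Finally, §6 applies the same construction to separable $\mathcal L_p$ spaces, with the axioms understood almost surely.

## 2. Axioms of conditional risk mappings.

Let $\mathcal X_1\subset\mathcal X_2$ be linear spaces of real functions on $\Omega$, the elements of $\mathcal X_j$ being $\mathcal F_j$-measurable. We write $X\preceq Y$ if $X(\omega)\le Y(\omega)$ for all $\omega$.

**Definition 2.1** ([16]). A *conditional risk mapping* is a mapping $\rho\colon\mathcal X_2\to\mathcal X_1$ such that, for all $X,X'\in\mathcal X_2$:

- (A1) $\rho(\alpha X+(1-\alpha)X')\preceq\alpha\rho(X)+(1-\alpha)\rho(X')$ for $\alpha\in[0,1]$;
- (A2) $X\preceq X'$ implies $\rho(X)\preceq\rho(X')$;
- (A3) $\rho(X+Y)=\rho(X)+Y$ for $Y\in\mathcal X_1$.

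It is *positively homogeneous* if $\rho(tX)=t\rho(X)$ for all $t>0$.

Let $\mathcal Y_2$ be a linear space of finite signed measures on $\mathcal F_2$, each of which integrates every $X\in\mathcal X_2$, and put $\langle\mu,X\rangle:=\int X\,d\mu$. The space $\mathcal X_2$ carries a locally convex topology whose continuous linear functionals are exactly the functionals $\langle\mu,\cdot\rangle$, $\mu\in\mathcal Y_2$. We keep the two standing assumptions of [16]:

- (C) A measure $\mu\in\mathcal Y_2$ is nonnegative if $\langle\mu,X\rangle\ge0$ for all nonnegative $X\in\mathcal X_2$.
- (C′) $\mathbb 1_B\in\mathcal X_1$ for all $B\in\mathcal F_1$.

We write $\rho_\omega(X):=[\rho(X)](\omega)$ and call $\rho$ *lower semicontinuous* if every $\rho_\omega$ is so.

## 3. Conjugate duality of conditional risk mappings.

The conjugate of $\rho_\omega$ is

$$\rho_\omega^*(\mu):=\sup_{X\in\mathcal X_2}\{\langle\mu,X\rangle-\rho_\omega(X)\},\qquad\mu\in\mathcal Y_2 .$$

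Let $\mathcal P(\omega)$ be the set of probability measures $\mu\in\mathcal Y_2$ satisfying

$$\mu(B)=\mathbb 1_B(\omega),\qquad B\in\mathcal F_1. \tag{3.1}$$

**Lemma 3.1.** *Let $\rho$ be a conditional risk mapping and let $\rho^*_\omega(\mu)<+\infty$. Then $\mu\in\mathcal P(\omega)$. If $\rho$ is positively homogeneous, then also $\rho^*_\omega(\mu)=0$.*

*Proof.* Let $X\in\mathcal X_2$, $Y\in\mathcal X_1$, and $X\preceq Y$. By (A2) and (A3),

$$t\langle\mu,X\rangle-\rho_\omega^*(\mu)\le\rho_\omega(tX)\le\rho_\omega(0)+tY(\omega),\qquad t>0 .$$

Letting $t\to\infty$ gives $\langle\mu,X\rangle\le Y(\omega)$. The choice $Y=0$ shows, by (C), that $\mu$ is nonnegative. The choice $X=Y=\pm\mathbb 1_B$ gives (3.1), including $\mu(\Omega)=1$. In the homogeneous case, replacing $X$ by $2X$ in the definition of the conjugate yields $\rho_\omega^*(\mu)=2\rho_\omega^*(\mu)$. □

The duality theorem [16, Theorem 3.1] follows. As in [16], we use the Fenchel–Moreau theorem: a real-valued, convex, lower-semicontinuous function on a locally convex space is the supremum of its continuous affine minorants.

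**Theorem 3.1.** *A lower-semicontinuous conditional risk mapping satisfies*

$$\rho_\omega(X)=\sup_{\mu\in\mathcal P(\omega)}\{\langle\mu,X\rangle-\rho_\omega^*(\mu)\},\qquad X\in\mathcal X_2,\ \omega\in\Omega. \tag{3.2}$$

*Conversely, a mapping $\rho\colon\mathcal X_2\to\mathcal X_1$ of this form, with any proper functions in place of $\rho^*_\omega$, is a lower-semicontinuous conditional risk mapping.*

*Proof.* The Fenchel–Moreau theorem gives (3.2) with the supremum over $\mathcal Y_2$, and Lemma 3.1 restricts it to $\mathcal P(\omega)$. Conversely, a supremum of continuous, monotone, affine functions is lower semicontinuous, monotone, and convex. If $Y\in\mathcal X_1$ and $\mu\in\mathcal P(\omega)$, then $\mu\{Y=Y(\omega)\}=1$ by (3.1). Hence $\langle\mu,Y\rangle=Y(\omega)$, which gives (A3). □

## 4. Conditional expectation representation.

We first record how a measurable choice of measures in $\mathcal P(\omega)$ produces a conditional expectation. This is the standard computation of [16, Proposition 4.1].

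**Definition 4.1.** A *kernel* is a family $\mu_\omega\in\mathcal P(\omega)$, $\omega\in\Omega$, such that $\omega\mapsto\mu_\omega(A)$ is $\mathcal F_1$-measurable for every $A\in\mathcal F_2$.

Because $\nu$ is arbitrary, we use the usual extended definition $\mathbb E[X\mid\mathcal F_1]:=\mathbb E[X_+\mid\mathcal F_1]-\mathbb E[X_-\mid\mathcal F_1]$, which applies whenever both terms are finite.

**Proposition 4.1.** *Let $\mu_\omega$ be a kernel and $\nu$ a probability measure on $\mathcal F_1$. Then*

$$\hat\nu(A):=\int_\Omega\mu_\omega(A)\,d\nu(\omega),\qquad A\in\mathcal F_2, \tag{4.1}$$

*is a probability measure extending $\nu$, and $\omega\mapsto\langle\mu_\omega,X\rangle$ is a version of $\mathbb E_{\hat\nu}[X\mid\mathcal F_1]$ for every $X\in\mathcal X_2$.*

*Proof.* By monotone convergence, $\hat\nu$ is a probability measure and (4.1) extends from indicators to nonnegative measurable functions. For such a function $X$ and $B\in\mathcal F_1$, condition (3.1) gives

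$$\int_BX\,d\hat\nu=\int_\Omega\langle\mu_\omega,\mathbb 1_BX\rangle\,d\nu(\omega)=\int_B\langle\mu_\omega,X\rangle\,d\nu(\omega).$$

Taking $X=1$ shows that $\hat\nu$ extends $\nu$. For $X\in\mathcal X_2$, apply the identity to $X_+$ and $X_-$, whose $\mu_\omega$-integrals are finite. □

The whole problem is therefore to find kernels $\mu^i_\omega$, $i\in\mathbb N$, with $\gamma^i(\omega):=\rho^*_\omega(\mu^i_\omega)$ finite and $\mathcal F_1$-measurable, such that

$$\rho_\omega(X)=\sup_{i\in\mathbb N}\{\langle\mu^i_\omega,X\rangle-\gamma^i(\omega)\},\qquad X\in\mathcal X_2,\ \omega\in\Omega. \tag{4.2}$$

We call them *representing kernels*.

For a convex function $f\colon\mathcal X_2\to\mathbb R$ and a point $Z\in\mathcal X_2$, consider the directional derivative

$$D_Zf(X):=\lim_{n\to\infty}n\,[f(Z+X/n)-f(Z)].$$

The quotient $[f(Z+tX)-f(Z)]/t$ is nondecreasing in $t>0$ and is bounded below by $f(Z)-f(Z-X)$. Hence the limit is finite. It is convex and positively homogeneous in $X$, that is, sublinear, and

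$$D_Zf(X)\le f(Z+X)-f(Z). \tag{4.3}$$

If $f$ is itself sublinear, then (4.3) and the definition give

$$D_Zf\le f,\qquad D_Zf(\pm Z)=\pm f(Z). \tag{4.4}$$

So differentiation at $Z$ makes a sublinear function linear along $Z$, without increasing it anywhere.

**Lemma 4.1.** *Let $\rho$ be a conditional risk mapping with every $\rho_\omega$ continuous. Suppose that $\mathcal X_2$ is separable and contains $\mathbb 1_A$ for all $A\in\mathcal F_2$. Then $\rho$ has representing kernels.*

*Proof.* Let $X_1,X_2,\dots$ be dense in $\mathcal X_2$. For fixed $i$ and $\omega$, define

$$p_0:=D_{X_i}\rho_\omega,\qquad p_k:=D_{X_k}p_{k-1}\quad(k\ge1),\qquad \ell:=\lim_{k\to\infty}p_k. \tag{4.5}$$

By (4.4) the sublinear functions $p_k$ decrease, and $p_k(X)\ge-p_k(-X)\ge-p_0(-X)$. Thus $\ell$ is finite and sublinear. By (4.3),

$$\ell(X)\le\rho_\omega(X_i+X)-\rho_\omega(X_i). \tag{4.6}$$

Since $|\ell(X+H)-\ell(X)|\le\max\{\ell(H),\ell(-H)\}$, this bound makes $\ell$ continuous. By (4.4),

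$$0\le\ell(X_k)+\ell(-X_k)\le p_k(X_k)+p_k(-X_k)=0,\qquad k\ge1.$$

Therefore $\ell(-X)=-\ell(X)$ on a dense set, and so everywhere. An odd sublinear function is linear, and hence $\ell=\langle\mu^i_\omega,\cdot\rangle$ for some $\mu^i_\omega\in\mathcal Y_2$.

Inequality (4.6) says that the supremum defining $\rho_\omega^*(\mu^i_\omega)$ is attained at $X_i$. Thus $\gamma^i(\omega)=\ell(X_i)-\rho_\omega(X_i)$ is finite, and $\mu^i_\omega\in\mathcal P(\omega)$ by Lemma 3.1.

By induction on $k$, each $p_k(X)$, regarded as a function of $\omega$, is the limit of a sequence of $\mathcal F_1$-measurable functions. Hence $\ell(X)$ is $\mathcal F_1$-measurable for every $X$. Taking $X=\mathbb 1_A$ and $X=X_i$ shows that $\mu^i_\omega$ is a kernel and that $\gamma^i$ is measurable.

Finally, apply (4.6) to $X_i-X$ and to $X-X_i$:

$$2\rho_\omega(X_i)-\rho_\omega(2X_i-X)\ \le\ \langle\mu^i_\omega,X\rangle-\gamma^i(\omega)\ \le\ \rho_\omega(X). \tag{4.7}$$

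By continuity and density, a suitable choice of $X_i$ brings the left-hand side arbitrarily close to $\rho_\omega(X)$. This proves (4.2). □

In a metrizable space we can dispense with continuity and with the indicators, because the question of measurability disappears altogether.

**Lemma 4.2.** *Let $\rho$ be a lower-semicontinuous conditional risk mapping, and let $\mathcal X_2$ be separable and metrizable. Then $\mathcal F_1$ is generated by a countable partition, and $\rho$ has representing kernels.*

*Proof.* We use Lindelöf's theorem twice: in a separable metrizable space, every family of open sets has a countable subfamily with the same union.

The sets $U_\omega:=\{X:\rho_\omega(X)>\rho_\omega(0)\}$ are open. For $B\in\mathcal F_1$, (A3) shows that $\mathbb 1_B\in U_\omega$ if and only if $\omega\in B$. Lindelöf's theorem therefore gives a countable set $\Omega_0\subset\Omega$ that meets every nonempty $B\in\mathcal F_1$.

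Fix $\omega$. For each $\omega'\in\Omega_0$ choose, if possible, a set in $\mathcal F_1$ containing $\omega$ but not $\omega'$; otherwise choose $\Omega$. Let $B_\omega\in\mathcal F_1$ be the intersection of the chosen sets. If $\omega\in B\in\mathcal F_1$, then $B_\omega\setminus B$ misses $\Omega_0$ and so is empty. Hence $B_\omega$ is the smallest set in $\mathcal F_1$ containing $\omega$. These atoms partition $\Omega$, and there are countably many because each meets $\Omega_0$. Consequently, a function is $\mathcal F_1$-measurable exactly when it is constant on each atom.

In particular, $\rho_\omega$ depends only on the atom containing $\omega$. For a given atom, consider the open sets

$$\{(X,r)\in\mathcal X_2\times\mathbb R:\ r<\langle\mu,X\rangle-\rho^*_\omega(\mu)\},\qquad \mu\in\mathcal P(\omega),\quad \rho^*_\omega(\mu)<+\infty .$$

By Theorem 3.1 their union is $\{(X,r):r<\rho_\omega(X)\}$. A countable subfamily with the same union supplies measures $\mu^i$ satisfying (4.2) on this atom. Doing this on each atom gives the kernels. □

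The representation theorem now follows.

**Theorem 4.1.** *Let $\rho$ be a lower-semicontinuous conditional risk mapping on a separable space $\mathcal X_2$. Suppose that at least one of the following holds:*

- (a) *every $\rho_\omega$ is continuous, and $\mathbb 1_A\in\mathcal X_2$ for all $A\in\mathcal F_2$;*
- (b) *$\mathcal X_2$ is metrizable.*

*Then every probability measure $\nu$ on $\mathcal F_1$ extends to probability measures $\nu^i$ on $\mathcal F_2$, $i\in\mathbb N$, such that*

$$\rho_\omega(X)=\sup_{i\in\mathbb N}\{\mathbb E_{\nu^i}[X\mid\mathcal F_1](\omega)-\gamma^i(\omega)\},\qquad X\in\mathcal X_2,\ \omega\in\Omega. \tag{4.8}$$

*The versions of the conditional expectations are given by kernels $\mu^i_\omega$ independent of $\nu$, and $\gamma^i(\omega)=\rho^*_\omega(\mu^i_\omega)$.*

*If $\rho$ is positively homogeneous, then $\gamma^i=0$, so that (1.1) holds. If, in addition, $\mathcal X_2$ is a Banach space, then the measures $\nu^i$ belong to $\mathcal Y_2$ if and only if $\nu$ has some extension in $\mathcal Y_2$.*

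*Proof.* Lemma 4.1 or Lemma 4.2 gives (4.2), and Proposition 4.1 turns it into (4.8). In the homogeneous case $\gamma^i=0$ by Lemma 3.1.

In the last assertion, necessity is clear. For sufficiency, let $B_j$ be the atoms from Lemma 4.2 and choose $\omega_j\in B_j$. Then

$$\nu^i=\sum_j\nu(B_j)\,\mu^i_{\omega_j},$$

and the partial sums $m_n$ lie in $\mathcal Y_2$. Since $\nu$ has an extension in $\mathcal Y_2$, the functions $\rho(\pm X)$ are $\nu$-integrable. The bounds $-\rho_\omega(-X)\le\langle\mu^i_\omega,X\rangle\le\rho_\omega(X)$ then show that $\langle m_n,X\rangle$ converges for every $X$. By the Banach–Steinhaus theorem the limit is a continuous linear functional, and so equals $\langle m,X\rangle$ for some $m\in\mathcal Y_2$. By (C), $m-m_n$ is nonnegative for all $n$, whence $m\ge\nu^i$. Both measures have mass one, so they are equal. □

**Remark 4.1.** Under (a), the proof of (4.8) consists only of Lemma 3.1, Proposition 4.1, and Lemma 4.1; Theorem 3.1 is not used. Formula (4.8) also includes the nonhomogeneous extension stated in [16, Remark 4.4]. If $\mathcal Y_2$ is the space of all finite signed measures, then of course $\nu^i\in\mathcal Y_2$ for every $\nu$.

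## 5. Examples of conditional risk mappings.

The first two examples show why [16, Theorem 4.1] has to be amended. They use the two pairings proposed in [16, §2].

**Example 5.1.** Let $\Omega=[0,1]$, let $\mathcal F_2$ be the Borel sigma algebra, and let $\mathcal F_1$ be trivial, with $\mathcal X_1$ the constants. Let $\mathcal X_2$ be the space of bounded Borel functions, paired with all finite signed measures and given the weak topology. Polynomials with rational coefficients are dense in $\mathcal L_1(\kappa)$ for every finite Borel measure $\kappa$, so $\mathcal X_2$ is separable. The mapping

$$\rho(X):=\sup_{t\in[0,1]}X(t)=\sup_{t\in[0,1]}\langle\delta_t,X\rangle$$

satisfies (A1)–(A3) and is positively homogeneous and lower semicontinuous.

Given any sequence of probability measures $\nu^i$, choose a point $t$ that is an atom of none of them. For $X=\mathbb 1_{\{t\}}$ we have $\rho(X)=1$, whereas $\mathbb E_{\nu^i}[X\mid\mathcal F_1]=0$ for all $i$. Since $\mathcal F_1$ is trivial, there is no freedom in the choice of versions. Thus (1.1) fails.

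The gap in [16] is in the proof of its Lemma 4.1, where an inequality is extended from a dense set to the whole space by lower semicontinuity. Continuity would justify that step.

**Example 5.2.** Let $\Omega=\{1,2,\dots\}$ and $P\{k\}=2^{-k}$, and let $\mathcal F_1=\mathcal F_2$ contain all subsets. Take $\mathcal X_1=\mathcal X_2=\mathcal L_1(P)$, so that $\mathcal Y_2$ consists of the measures with bounded density, and let $\rho(X):=X$. All hypotheses of [16, Theorem 4.1] hold. The probability measure $\nu\{k\}:=1/(k(k+1))$ has unbounded density and is its own only extension. Hence no $\nu^i$ can belong to $\mathcal Y_2$.

**Example 5.3.** Unlike condition (b), condition (a) allows $\mathcal F_1$ to have uncountably many atoms. Let $\Omega=[0,1]^2$, let $\mathcal F_2$ be the Borel sigma algebra, and let $\mathcal F_1$ be generated by the first coordinate. Let $\mathcal X_j$ consist of the bounded $\mathcal F_j$-measurable functions. Give $\mathcal X_2$ the seminorms $\int|X|\,d\kappa$, where $\kappa$ ranges over all probability measures. This space is separable, as in Example 5.1, and its dual consists of all finite signed measures. The mean–semideviation mapping

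$$\rho_{(s,t)}(X):=\int_0^1\max\Big\{X(s,u),\int_0^1X(s,v)\,dv\Big\}\,du$$

satisfies (A1)–(A3). Each $\rho_{(s,t)}$ is Lipschitz for the seminorm $\int_0^1|X(s,u)|\,du$, so (a) holds.

## 6. Risk mappings defined almost surely.

The proof of Lemma 4.2 applies equally to seminormed spaces. On a separable $\mathcal L_p$ space, therefore, the pointwise axioms and lower semicontinuity can hold only if $\mathcal F_1$ is generated by a countable partition. For other sigma algebras, the $\mathcal L_p$ examples of [16] should be read almost surely. Construction (4.5) covers that reading too.

**Theorem 6.1.** *Let $P$ be a probability measure and $\mathcal X_j=\mathcal L_p(\Omega,\mathcal F_j,P)$, where $1\le p<\infty$ and $1/p+1/q=1$. Suppose that $\mathcal X_2$ is separable and that $\rho\colon\mathcal X_2\to\mathcal X_1$ satisfies* (A1)–(A3) *$P$-almost surely. Let $\nu$ be a probability measure on $\mathcal F_1$ with density in $\mathcal L_q$. Then $\nu$ extends to probability measures $\nu^i$ on $\mathcal F_2$ with densities in $\mathcal L_q$, and there are $\gamma^i\in\mathcal X_1$, such that for every $X\in\mathcal X_2$ and suitable versions,*

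$$\rho(X)=\sup_{i\in\mathbb N}\{\mathbb E_{\nu^i}[X\mid\mathcal F_1]-\gamma^i\}\qquad P\text{-a.s.}$$

*If $\rho$ is positively homogeneous, then $\gamma^i=0$.*

*Proof.* Every convex monotone mapping $\Phi\colon\mathcal X_2\to\mathcal X_1$ is norm continuous, by the argument of the extended Namioka–Klee theorem (cf. Biagini and Frittelli [3]). Indeed, every sequence converging to $X$ has a subsequence $Z_n$ with $W:=\sum_n n|Z_n-X|\in\mathcal X_2$. Since $|Z_n-X|\preceq W/n$, monotonicity and convexity give

$$|\Phi(Z_n)-\Phi(X)|\preceq[\Phi(X+W)-\Phi(X)]/n .$$

Now carry out (4.5) with $\rho$ in place of $\rho_\omega$. Every limit is an almost sure limit of a monotone sequence lying between two elements of $\mathcal X_1$. We obtain a sublinear mapping $T_i\colon\mathcal X_2\to\mathcal X_1$ with

$$T_iX\preceq\rho(X_i+X)-\rho(X_i),\qquad T_i(-X_k)=-T_iX_k\quad(k\ge1). \tag{6.1}$$

The first relation gives $T_iX\preceq0$ for $X\preceq0$. By sublinearity $T_i$ is monotone, and hence continuous. The second relation then makes it linear. Applying the first relation to $\pm Y$ shows that $T_iY=Y$ for $Y\in\mathcal X_1$.

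Put $\gamma^i:=T_iX_i-\rho(X_i)$. In the homogeneous case this vanishes, by (6.1) with $X=\pm X_i$. Inequality (4.7) holds almost surely, with $T_iX-\gamma^i$ as its middle term. Along a sequence $X_{i_n}\to X$, its left-hand side tends to $\rho(X)$ in norm, and so almost surely along a subsequence. Thus $\rho(X)=\sup_i\{T_iX-\gamma^i\}$ almost surely.

The functional $X\mapsto\int T_iX\,d\nu$ is positive and continuous. It is therefore given by a measure $\nu^i$ with density in $\mathcal L_q$, and $\nu^i$ extends $\nu$ because $T_i\mathbb 1_B=\mathbb 1_B$ for $B\in\mathcal F_1$. If $|X|\preceq c$ for a constant $c$, then $|T_i(\mathbb 1_BX)|\preceq c\mathbb 1_B$, and likewise for $\Omega\setminus B$. Hence $T_i(\mathbb 1_BX)=\mathbb 1_BT_iX$ for bounded $X$, and by continuity for all $X$. It follows that

$$\int_BX\,d\nu^i=\int_BT_iX\,d\nu,\qquad B\in\mathcal F_1,$$

so $T_iX$ is a version of $\mathbb E_{\nu^i}[X\mid\mathcal F_1]$. □
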